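# The Best Monotonic Improvement Guarantee From Replay Buffer Statistics Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Off-policy trust region policy optimization guarantees improvement by subtracting a penalty from a surrogate objective computed on one batch. A replay buffer holds many batches, and together their statistics can imply that no penalty is needed. We study the best guarantee obtainable from the policies, the exact advantages, and the distribution of state labels in each batch, where distinct states may share a label. When the number $K$ of batches is part of the input, it is PSPACE-hard to distinguish buffers that need no penalty from buffers that need almost the whole penalty of Meng et al., including its leading constant. A version for Kullback–Leibler trust regions holds up to an absolute constant. We also approximate the best guarantee in space polynomial in $N$, or in time $N^{O(K)}$, where $N$ bounds the input length, the horizon, and the inverse tolerance on the statistics. The exponent has optimal order under the exponential time hypothesis. The proof hides a zero-knowledge protocol in the visitation frequencies of the buffer.**

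***Index Terms*—Computational complexity, monotonic improvement, off-policy data, replay buffer, trust region.**

## I. Introduction

Trust region methods rest on lower bounds for the performance of a new policy. Such a bound is a surrogate objective minus a penalty for the unknown change in the state distribution. The early bounds use states from the current policy [2]–[5]. Meng, Zheng, Shi, and Pan [1] allow states from any behavior policy. Their penalty is proportional to the product of two distances from the new policy, one to the current policy and one to the behavior policy. Their algorithm stores batches from several behavior policies, but their bound uses one batch at a time.

Later work refines these bounds. Queeney et al. [6] average the bounds of several batches. Montenegro et al. [7] handle stale advantages and balance-heuristic weights. Li et al. [8] reduce the horizon dependence of the Kullback–Leibler (KL) penalty. These results do not determine what the batches imply jointly. All batches come from one environment, so their statistics constrain its dynamics, and the constraints can make the penalty entirely unnecessary. One might therefore hope for an efficient bound that recovers a fixed fraction of the penalty whenever this happens.

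We prove that no such bound exists unless P = PSPACE. Our results concern guarantees that see each batch through its distribution of state labels, as defined in Section II-B. There are two contributions.

1) With an unrestricted number of batches, it is PSPACE-hard to decide whether the necessary penalty is zero or at least $1-\xi$ times the penalty in [1, Eq. (43)], for any fixed small $\xi>0$. Variants cover KL trust regions, the sign of the improvement, and statistics of short trajectory segments.
2) With polynomial horizon and inverse-polynomial tolerance, approximating the best guarantee is PSPACE-hard and can be done in polynomial space. For $K$ batches it can be done in time $N^{O(K)}$, and the exponential time hypothesis (ETH) excludes $N^{o(K)}$.

The nearest hardness results concern planning in a given partially observable or multi-model process [9], [10]. Here the policies are fixed and no model is given, so visitation frequencies alone must enforce the structure of the reduction. Wang [11] finds the optimal sample cost of certifying improvement from complete episodes, which carry more information than our statistics.

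The proof borrows the coloring protocol of Goldreich, Micali, and Wigderson [12], Shamir's interactive proofs [13], and the alternative-witness device of Feige, Lapidot, and Shamir [14]. Broadbent and Grilo [15] used simulatable local views in a similar way, to prove hardness of the consistency of quantum marginals. The new step is to implement both the rules of a protocol and its commitments by nearly identical behavior policies.

## II. Notation and Background

We consider finite Markov decision processes (MDPs) with discount factor $\gamma\in(0,1)$. The current policy is $\pi$, the new policy is $\tilde\pi$, and the behavior policies are $\mu_1,\dots,\mu_K$. We write $\eta$ for the expected discounted return, $V_\pi$ and $A_\pi$ for the value and advantage functions, and $\epsilon=\max|A_\pi|$.

Each state has a *label* in a finite set $X$. The policies and $A_\pi$ depend on a state only through its label. For example, the label may be the list of action probabilities and advantages at that state. Several states may share a label, and maxima over states are taken over $X$.

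Let $x_t$ be the label at time $t$, and let $Z$ be an independent random time with $P(Z=t)=(1-\gamma)\gamma^t$. The visitation distribution of a policy $\nu$ is $d_\nu(x)=P_\nu(x_Z=x)$.

### A. Off-Policy Performance Bounds

Put $\bar A(x)=\sum_a\tilde\pi(a|x)A_\pi(x,a)$. The performance difference identity [2] and the surrogate of [1] read

$$\eta(\tilde\pi)=\eta(\pi)+\frac{\bar A\cdot d_{\tilde\pi}}{1-\gamma},\qquad L_{\pi,\mu}(\tilde\pi)=\eta(\pi)+\frac{\bar A\cdot d_\mu}{1-\gamma}.\tag{1}$$

Write $L=\max_kL_{\pi,\mu_k}(\tilde\pi)$. Suppose that the largest statewise total variation distances satisfy

$$D_{\rm TV}^{\max}(\pi,\tilde\pi)\le\alpha_\pi,\qquad D_{\rm TV}^{\max}(\mu_k,\tilde\pi)\le\alpha_\mu\quad\text{for all }k.\tag{2}$$

Then [1, Eq. (43)] gives

$$\eta(\tilde\pi)\ge L-B,\qquad B=\frac{4\epsilon\gamma\alpha_\pi\alpha_\mu}{(1-\gamma)(1-\gamma+\gamma\alpha_\mu)}.\tag{3}$$

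Theorem 1 of [1] follows by dropping $\gamma\alpha_\mu$ from the denominator.

Suppose instead that

$$D_{\rm KL}^{\max}(\pi,\tilde\pi)\le\delta_\pi,\qquad D_{\rm KL}^{\max}(\mu_k,\tilde\pi)\le\delta_\mu\quad\text{for all }k.\tag{4}$$

The chain rule gives $D_{\rm KL}(d_{\mu_k}\|d_{\tilde\pi})\le\gamma\delta_\mu/(1-\gamma)$. Applying Pinsker's inequality to both the actions and the labels yields

$$\eta(\tilde\pi)\ge L-B_{\rm KL},\qquad B_{\rm KL}=\frac{3\epsilon\sqrt{\delta_\pi}}{1-\gamma}\min\left\{1,\sqrt{\frac{\delta_\mu}{1-\gamma}}\right\}.\tag{5}$$

This is a discounted form of the Pinsker-marginal bound of [8].

### B. Guarantees Computed From a Replay Buffer

*Definition 1:* The *summary* of a buffer consists of $\gamma$, $\eta(\pi)$, the tables of all the policies and of $A_\pi$, and the distributions $p_k=d_{\mu_k}$. A labeled MDP is *$\zeta$-consistent* with the summary if it has the same $\gamma$, $\eta(\pi)$, and advantage table, and $\|d_{\mu_k}-p_k\|_1\le\zeta$ for every $k$. Define

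$$G_\zeta=\inf\{\eta(\tilde\pi):\text{the MDP is }\zeta\text{-consistent}\}.\tag{6}$$

A *guarantee* is a function of the summary that is at most $\eta(\tilde\pi)$ in every $0$-consistent MDP. Thus $G_0$ is the best guarantee. The bounds (3) and (5) are guarantees, as are the advantage-based bounds of [2]–[6].

Summaries are given as rational numbers and are promised to come from some MDP. They do not reveal how many states share a label or how samples are linked into trajectories.

## III. Hardness of Reducing the Penalty

We first state the results. We then introduce a game with hidden registers, encode it in a buffer, and derive the main theorem.

### A. Main Results

*Theorem 1:* Fix rationals $\gamma,\alpha_\mu\in(0,1)$ and $\alpha_\pi,\xi\in(0,1/2)$. Among summaries satisfying (2) with $\epsilon=1$ and unrestricted $K$, it is PSPACE-hard to distinguish

$$G_0=L\qquad\text{from}\qquad G_0\le L-(1-\xi)B.\tag{7}$$

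An example attaining (3) would only show that some buffers need the full penalty. Theorem 1 shows that efficient guarantees must also charge it on some buffers that need none.

*Corollary 1:* Fix the parameters of Theorem 1. Unless P = PSPACE, every polynomial-time guarantee is at most $L-(1-\xi)B$ on infinitely many of these summaries with $G_0=L$. Unless NP = PSPACE, the same holds for $\max_\theta\mathcal G_\theta$, where $\theta$ ranges over strings of polynomial length and each $\mathcal G_\theta$ is a guarantee evaluated in polynomial time from $\theta$ and the summary.

*Proof:* Otherwise, apart from finitely many summaries, a value above $L-(1-\xi)B$ characterizes the first case of (7). This places a PSPACE-complete language in P or, with $\theta$ as a witness, in NP. ∎

The second statement covers variational bounds with polynomially many parameters, even when the best parameters are supplied for free.

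*Theorem 2:* The following problems are also PSPACE-hard, with $\epsilon=1$ and unrestricted $K$.

1) Under the assumptions of Theorem 1, distinguish $G_0>\eta(\pi)$ from $G_0<\eta(\pi)$.
2) For fixed rationals $\gamma\in[1/2,1)$ and $\delta_\pi,\delta_\mu\in(0,1]$, and summaries satisfying (4), distinguish $G_0=L$ from $G_0\le L-B_{\rm KL}/108$.
3) For fixed $\ell\ge1$, add to the summary the law of $(x_Z,a_Z,\dots,x_{Z+\ell})$ under every $\mu_k$, and require consistent MDPs to reproduce these laws. Under the assumptions of Theorem 1, distinguish $G_0=L$ from $G_0\le L-(1-\xi)\gamma^\ell B$.

Appendix C proves these variants.

### B. Register Games

*Definition 2:* Fix $m\ge2$. A *register game* has $n$ registers with finite alphabets, and a directed graph with $D$ layers and one initial node.

- The first $m$ registers, called *seeds*, take values in $\mathbb Z_3$ and are written before play begins.
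- At each node the player chooses a move, and chance then chooses a uniformly random outcome. These determine the node in the next layer.
- Each other register is written in one designated layer, with a value specified by the move or the outcome.
- A move may *report* a value for one register written earlier. The report is a *lie* if it differs from the written value.

The player sees the seeds, remembers the whole play, and may randomize. The *profile* of a strategy lists the probability of each (node, move) pair. The *size* $M$ bounds $n$, the alphabet sizes, and the number of (node, move, outcome) triples.

*Uniform seeds* are uniform on $\mathbb Z_3^m$. *Constant seeds* are uniform on its three constant vectors.

*Lemma 1:* Fix $m\ge2$ and a language in PSPACE. From an input string one can compute, in polynomial time, a register game and a profile $f$ with these properties.

- (a) With constant seeds, some strategy never lies and has profile $f$.
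- (b) If the input is in the language, the same is true with uniform seeds.
- (c) If it is not, then for every nonconstant seed vector, every strategy lies with probability at least $1/(2M)$.

For 3-SAT formulas with $s$ clauses and any fixed $r\ge1$, such a game exists with only $m+2r$ registers. Its size and construction time are $2^{O(s/r)}s^{O(1)}$, with constants in the exponents independent of $r$.

Appendix A contains the proof.

### C. Construction of the Buffer

The environment will act as the player, and the agent's actions will supply the chance outcomes. Take a game from Lemma 1, set $q=3^{1-m}$, and choose rational parameters

$$\lambda\in(0,1),\qquad\tilde q\in(q,1),\qquad\alpha\in(0,1/2),\qquad\omega\in(0,1/4].$$

*1) Graph:* Add a waiting node, a fork, a good sink, and a bad sink. The sinks are absorbing.

Play starts at the waiting node, which has one move. Its outcome is to stay with probability $1-\lambda$ and otherwise to exit to the fork. An exit outcome also writes uniform seeds and carries an independent *flag*, equal to $1$ with probability $q$.

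The fork has two moves. The good move leads to the good sink. The bad move starts the game, whose last layer leads to the bad sink.

Whenever register $i$ is written, the outcome includes a fresh uniform *tag* $b_i\in\{-1,1\}$. Each reporting move is duplicated so that it also names a tag. Tags do not affect the next node.

Number the nodes $0,\dots,J-1$, starting with the waiting node, so that numbers increase along every edge except the three self-loops.

*2) Labels and Actions:* A label $x$ consists of an integer *index* $j$ with $|j|<J$ and a move at node $|j|$. A label is *bad* if it contains the bad move at the fork, belongs to the game, or belongs to the bad sink. All other labels are *good*.

An action is a triple $a=(o,j',y)$. The base policy $\mu$ draws the outcome $o$ as above. If the resulting next node is $v'$, it draws $j'\in\{-v',v'\}$ with conditional mean $j$. This is possible because $|j|\le v'$. Independently, it draws $y\in\{-1,1\}$ with mean $2\alpha$.

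The new policy $\tilde\pi$ differs from $\mu$ only in giving the flag probability $\tilde q$. The current policy $\pi$ differs from $\tilde\pi$ only in making $y$ uniform. Set

$$\eta(\pi)=0,\qquad A_\pi(x,a)=\begin{cases}y,&x\text{ good},\\-y,&x\text{ bad}.\end{cases}\tag{8}$$

An MDP *follows the rules* if its initial index is $0$ and each later index equals the $j'$ of the preceding action.

*3) Behavior Policies:* The buffer has $K=2n+2$ policies. The first is $\mu$. The second will enforce the rules:

$$\mu_R(a|x)=\mu(a|x)\frac{R(j')}{R(j)},\qquad R(j)=1+\frac{\omega j}{2J}.\tag{9}$$

It is a policy because $j'$ has mean $j$. We also write $R(x)$ for $R$ at the index of $x$.

The remaining policies will expose lies. Identify register values with integers $c\in\{0,\dots,M-1\}$ and define unit vectors

$$e(c)=\frac{(1-u^2,\ 2u)}{1+u^2},\qquad u=c/M.$$

Their inner products are nonnegative. For $c\ne c'$,

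$$1-\langle e(c),e(c')\rangle=\frac{2(u-u')^2}{(1+u^2)(1+u'^2)}\ge\frac1{2M^2}.\tag{10}$$

For each register $i$ and coordinate $l\in\{1,2\}$, put

$$\mu_{i,l}(a|x)=\mu(a|x)\bigl(1+\omega b_ie_l(c)\bigr)\tag{11}$$

when $(x,a)$ writes value $c$ with tag $b_i$ to register $i$. Otherwise put $\mu_{i,l}(a|x)=\mu(a|x)$. These are policies because tags are uniform. Every behavior policy satisfies

$$|\mu_k(a|x)-\mu(a|x)|\le2\omega\,\mu(a|x).\tag{12}$$

*4) Visitation Distributions:* Let $T$ be the time of the exit action when the rules are followed, and put

$$h=\mathbb E[\gamma^{T+1}]=\frac{\gamma\lambda}{1-\gamma+\gamma\lambda}.$$

Define $p_\mu$ by the following masses. Each mass is split equally among the signs of the index and the named tags, where present.

| Node and move | Mass |
|---|---|
| Waiting node | $1-h$ |
| Fork, good move | $(1-\gamma)(1-q)h$ |
| Fork, bad move | $(1-\gamma)qh$ |
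| Pair in game layer $t\in\{1,\dots,D\}$ | $(1-\gamma)\gamma^tqh\,f(\text{pair})$ |
| Good sink | $\gamma(1-q)h$ |
| Bad sink | $\gamma^{D+1}qh$ |

Let $z_i(x)=b\,e(c)$ if $x$ reports value $c$ and tag $b$ for register $i$, and let $z_i(x)=0$ otherwise. Complete the summary by

$$p_R(x)=R(x)p_\mu(x),\qquad p_{i,l}(x)=\bigl(1+\omega z_{i,l}(x)\bigr)p_\mu(x).\tag{13}$$

The summary is computable in time polynomial in $M$ and the bit lengths of the parameters. By symmetry, every batch gives the bad labels mass $qh$. Equations (1) and (8) therefore give, in every $\zeta$-consistent MDP,

$$L-\eta(\tilde\pi)=\frac{4\alpha}{1-\gamma}\bigl(d_{\tilde\pi}({\rm bad})-qh\bigr).\tag{14}$$

### D. Derivation of Theorem 1

*Lemma 2:* Some $0$-consistent MDP has $d_{\tilde\pi}({\rm bad})=qh$. If the input is in the language, another has $d_{\tilde\pi}({\rm bad})=\tilde qh$.

*Lemma 3:* If the input is not in the language, every $\zeta$-consistent MDP satisfies

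$$d_{\tilde\pi}({\rm bad})\le qh+C\gamma^{-D}\zeta,\tag{15}$$

where, for fixed $m$, $C$ is polynomial in $M$, $1/\omega$, and $1/(1-\gamma)$.

Both lemmas are proved in Appendix B. With (14) and $\zeta=0$, they show that

$$\begin{aligned}G_0&=L&&\text{if the input is not in the language},\\G_0&\le L-\frac{4\alpha(\tilde q-q)h}{1-\gamma}&&\text{if it is}.\end{aligned}\tag{16}$$

Choose $m$ with $q\le\xi/2$, and set

$$\lambda=\alpha_\mu,\qquad\tilde q=1-q,\qquad\alpha=\alpha_\pi,\qquad\omega=q\alpha_\mu.\tag{17}$$

Then $D_{\rm TV}^{\max}(\pi,\tilde\pi)=\alpha_\pi$. By (12),

$$D_{\rm TV}^{\max}(\mu_k,\tilde\pi)\le\omega+\lambda(1-2q)\le\alpha_\mu.$$

The loss in (16) equals $(1-2q)B\ge(1-\xi)B$. Taking a PSPACE-complete language proves Theorem 1. ∎

## IV. Computing the Best Guarantee

For fixed $\gamma$, the summary above contains exponentially small frequencies. We now show that hardness survives inverse-polynomial errors when the horizon may grow, and we give matching algorithms.

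The *approximation problem* takes a summary with $\epsilon\le1$ and a rational $\zeta\in(0,1)$. It asks for a number $\hat G$ with

$$G_\zeta-\zeta\le\hat G\le G_0.\tag{18}$$

Thus $\hat G$ must be valid, but it need only compete with guarantees that tolerate errors of size $\zeta$ in the statistics. Let $H=1/(1-\gamma)$, and let $N$ be the input length plus $H+1/\zeta$.

*Theorem 3:* The approximation problem can be solved in space polynomial in $N$, and it can be solved in time $N^{O(K)}$. It is PSPACE-hard under reductions that keep $N$ polynomial. Under ETH, it cannot be solved in time $F(K)N^{o(K)}$ for any function $F$.

### A. Algorithms

Any dynamics on labeled states can be given the rewards $A_\pi(x,a)+(1-\gamma)\eta(\pi)$. The value of $\pi$ is then constant, and the required return and advantage table are reproduced. It therefore suffices to optimize over dynamics. Put $\mu_0=\tilde\pi$ and

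$$U=\inf\left\{\bar A\cdot d_{\mu_0}+\frac2\zeta\sum_{k=1}^K\|d_{\mu_k}-p_k\|_1\right\}.\tag{19}$$

An MDP that is not $\zeta$-consistent has objective above $1$, whereas a $0$-consistent MDP has objective at most $1$. Hence $G_\zeta\le\eta(\pi)+HU\le G_0$. If $|\hat U-U|\le\zeta/(2H)$, then $\hat G=\eta(\pi)+H\hat U-\zeta/2$ satisfies (18).

Set $\iota=\zeta^2/(6KH)$ and $T_0=\lceil H\ln(2/\iota)\rceil$, so that $\gamma^{T_0}\le\iota/2$.

*1) Time Bound:* We combine the sequence form [17] with rounding of likelihoods, as used for privacy composition in [18].

The probability of a label history $\mathsf h=(x_0,a_0,\dots,x_t)$ under $\mu_k$ factors as $\sigma(\mathsf h)\prod_{i<t}\mu_k(a_i|x_i)$. The factor $\sigma$ depends only on the dynamics. It satisfies $\sum_x\sigma(x)=1$ and $\sum_{x'}\sigma(\mathsf h,a,x')=\sigma(\mathsf h)$.

Round each positive action probability down to a power of $1-\iota/(2T_0)$. Let $\hat{\boldsymbol\mu}(a|x)$ be the vector of the $K+1$ rounded probabilities. Along histories shorter than $T_0$, the coordinatewise product $w$ of these vectors takes $N^{O(K)}$ values.

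Let $F_t(w,x)$ be the sum of $\sigma$ over histories of length $t$ with product $w$ and last label $x$. Writing $\odot$ for the coordinatewise product, we have $F\ge0$ and

$$\sum_xF_0(w,x)=\mathbb 1[w=\mathbf1],\qquad\sum_{x'}F_{t+1}(w',x')=\sum_{\substack{w,x,a:\\w\odot\hat{\boldsymbol\mu}(a|x)=w'}}F_t(w,x).\tag{20}$$

Conversely, every nonnegative solution of (20) arises from a finite MDP. This MDP remembers $(t,w)$ until time $T_0$ and draws its label in proportion to $F_t(w,\cdot)$.

Define

$$\hat d_k(x)=(1-\gamma)\sum_{t<T_0}\gamma^t\sum_ww_kF_t(w,x).$$

Rounding and truncation each remove at most $\iota/2$ of the mass, so $\|\hat d_k-d_{\mu_k}\|_1\le\iota$. Substituting $\hat d_k$ into (19) changes the objective by at most $3K\iota/\zeta=\zeta/(2H)$. Minimizing it subject to (20) is a linear program of size $N^{O(K)}$.

*2) Space Bound:* The attainable tuples $(d_{\mu_0},\dots,d_{\mu_K})$ form a convex set, since two MDPs can be mixed at the start. The minimax theorem gives

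$$U=\max_{\|\phi_k\|_\infty\le2/\zeta}\ \inf\left\{\sum_{k=0}^K\phi_k\cdot d_{\mu_k}-\sum_{k=1}^K\phi_k\cdot p_k\right\},$$

where $\phi_0=\bar A$ and the maximum is over $\phi_1,\dots,\phi_K$. After truncation at $T_0$, the infimum of the first sum is $\Phi_0(\mathbf1)$, where $\Phi_{T_0}=0$ and

$$\Phi_t(w)=\min_x\left\{(1-\gamma)\sum_{k=0}^Kw_k\phi_k(x)+\gamma\sum_a\Phi_{t+1}\bigl(w\odot\boldsymbol\mu(a|x)\bigr)\right\}.\tag{21}$$

Here $\boldsymbol\mu$ holds the unrounded probabilities. Truncation costs at most $\zeta/(4H)$, and so does restricting $\phi$ to a grid of mesh $\zeta/(8KH)$. Enumerating the grid and evaluating (21) depth first takes polynomial space.

### B. Matching Lower Bounds

Use (17) with $m=3$, $\alpha_\pi=\alpha_\mu=1/4$, and $\gamma=D/(D+1)$. Then $\gamma^{-D}\le3$ and $B\ge2/5$.

If the input is in the language, (16) gives $\hat G\le L-7B/9$. Otherwise, (14), (15), and (18) give

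$$\hat G\ge L-3CH\zeta-\zeta>L-B/2$$

for a suitable $\zeta=M^{-O(1)}$. The value $\hat G$ thus decides the language, and $N=M^{O(1)}$. This proves PSPACE-hardness.

By the sparsification lemma [19], ETH implies that for some $c>0$, 3-SAT with $s$ clauses cannot be solved in time $O(2^{cs})$. The second part of Lemma 1 gives instances with $K=4r+8$ and $N=2^{O(s/r)}s^{O(1)}$. An algorithm with running time $F(K)N^{o(K)}$ would contradict this for a sufficiently large fixed $r$. Theorem 3 follows. ∎

## V. Conclusion

The batches of a replay buffer can jointly rule out every harmful change in the state distribution. Unless P = PSPACE, no efficient guarantee based on their summary can always turn this information into a fixed fractional reduction of the penalty (3). With a fixed number of batches the approximation problem is polynomial in $N$, and under ETH the exponent cannot be sublinear in that number.

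These are worst-case results for constructed buffers. They leave room for better bounds on particular instances, and they do not cover methods that read complete trajectories. It remains open whether buffers produced by a specific training algorithm are easier.

## Appendix A: Proof of Lemma 1

We use two published results.

- Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier [13]. For inputs in the language, some prover succeeds on every coin sequence. For other inputs, every prover succeeds with probability at most $1/4$.
- Through the standard reductions to 3-SAT and 3-coloring [20], a Boolean circuit yields a graph of linear size. The graph has a palette triangle $\mathsf T,\mathsf F,\mathsf B$ and input vertices adjacent to $\mathsf B$. A proper coloring of the palette and inputs extends to the graph exactly when the encoded input satisfies the circuit.

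*1) The Graph:* A circuit can also read the color of an unconstrained vertex $v$. Add a vertex $v_1$ adjacent to $v,\mathsf B$ and a vertex $v_2$ adjacent to $v,v_1,\mathsf T$. Every color of $v$ extends to this gadget. In every extension, $v_1$ is false exactly when $v$ has the color of $\mathsf T$. A second gadget, with $\mathsf F$ in place of $\mathsf T$, detects the color of $\mathsf F$.

Create the following vertices, in order:

1. the $m$ seeds;
2. the palette;
3. the prover's message bits and the verifier's coin vertices, in protocol order;
4. all auxiliary vertices.

Chance colors the coin vertices uniformly. Each verifier coin is the parity of the indicators "has the color of $\mathsf T$" over its own group of coin vertices. A group of $k$ vertices gives a coin at total variation distance $3^{-k}/2$ from uniform. Choose $k$ so that these distances sum to at most $1/4$.

The circuit checks that *the seeds are constant or the verifier accepts*.

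*2) The Game:* Each vertex is a register. The nonseed vertices are colored in order, with one single-node layer each. The player colors all of them except the coin vertices. Chance then selects a uniform edge. In two further layers the player reports its endpoint colors. The last node remembers the edge and the first report, and it offers only the other two colors.

*3) Properties (a) and (b):* With constant seeds, the player can always complete a proper coloring. If the input is in the language, the player can do so for any seeds by following the successful prover. In both cases the player reports truthfully.

Symmetrize either strategy by drawing a uniform permutation $\varpi$ of the colors. Apply $\varpi^{-1}$ to the seeds and chance colors, run the strategy, and apply $\varpi$ to its choices. The law of the seeds and chance colors is invariant under permutations. The final coloring is therefore $\varpi$ applied to a proper coloring independent of $\varpi$.

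Consequently, each vertex has a uniform color, and each edge has a uniform ordered pair of distinct colors. This determines the same explicit profile $f$ for both strategies.

*4) Property (c):* With nonconstant seeds, a proper coloring encodes an accepting transcript. If the coins were exactly uniform, a prover could simulate the player by sampling the colors of the coin vertices conditionally on the coins. The coloring is thus proper with probability at most $1/4+1/4$.

If the coloring is improper, chance selects a monochromatic edge with probability at least $1/M$. One of the two reports is then a lie.

*5) Few Registers:* For 3-SAT, let the prover send an assignment and let the verifier use no coins. The graph has $O(s)$ vertices. Divide the nonseed vertices into $r$ nearly equal blocks. For each block, the player writes two registers containing vectors $\mathbf u,\mathbf v$ over $\mathbb Z_3$. The coloring of the block is defined as $\mathbf u+\mathbf v$.

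After the edge is selected, process its endpoints in turn. For a nonseed endpoint $i$, the player first reports $\mathbf u$, of which the next node retains only $u_i$. The player then reports $\mathbf v$, and the next node retains only the color $u_i+v_i$ from these two reports. A seed endpoint is reported directly, with one idle layer added. Nodes also retain the edge and, once known, the first color. The final report must make the two colors distinct. Property (c) follows as before.

For (a) and (b), the player draws each $\mathbf u$ uniformly and sets $\mathbf v$ to match the symmetrized coloring. Either register alone is uniform and independent of the coloring. Every (node, move) pair is a function of the edge, its endpoint colors, and at most one such register. Both strategies therefore again have the same explicit profile. The alphabets have size $2^{O(s/r)}$, which gives the claimed bounds. ∎

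## Appendix B: Proofs of Lemmas 2 and 3

### A. Proof of Lemma 2

We define two MDPs that follow the rules. Their states remember the play since the exit and the player's random choices.

- In $\mathcal M_0$, the bad move is taken exactly when the seeds are constant. The game is played with the strategy from (a).
- In $\mathcal M_1$, the bad move is taken exactly when the flag is $1$. The game is played with the strategy from (b), which exists when the input is in the language.

Both strategies name the true tag in each report. Otherwise they ignore tags and index signs. The rewards are the table in (8). Since $y$ is uniform under $\pi$, we have $V_\pi=0$, and (8) holds.

Under $\mu$, the bad move has probability $q$ in either MDP, independently of $T$, and the game has profile $f$. Named tags are uniform. Given the nodes and moves, the index is a martingale started at $0$ with a prescribed absolute value, so its sign is uniform. Hence $d_\mu=p_\mu$.

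The likelihood ratio of a history under $\mu_R$ against $\mu$ telescopes to $R(x_t)$. This gives $d_{\mu_R}=p_R$.

The ratio for $\mu_{i,l}$ is $1$ before register $i$ is written. Afterward it is $1+\omega b_ie_l(c_i)$, where $c_i$ is the written value. If the current label reports register $i$, this equals $1+\omega z_{i,l}(x_t)$. Otherwise its conditional mean given the label is $1$, by symmetry of $b_i$. Hence $d_{\mu_{i,l}}=p_{i,l}$, and both MDPs are $0$-consistent.

Under $\tilde\pi$, the laws of $T$ and of the seeds are unchanged, while the flag has probability $\tilde q$. The bad labels therefore have mass $qh$ in $\mathcal M_0$ and $\tilde qh$ in $\mathcal M_1$. ∎

### B. Proof of Lemma 3

Fix a $\zeta$-consistent MDP. We show in turn that it rarely breaks the rules, rarely lies, and rarely takes the bad move with nonconstant seeds.

*1) Rule Violations:* This step is a quantitative form of the equality case in the data-processing inequality [16]. Put $\beta(x,a)=R(j')/R(j)$, $W_t=\prod_{i<t}\beta(x_i,a_i)$, and $\psi(u)=u-1-\ln u\ge0$. A change of measure and $P(Z>i)=\gamma^{i+1}$ give

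$$\begin{aligned}\mathbb E_\mu\psi\!\left(\frac{W_Z}{R(x_Z)}\right)={}&\sum_x\frac{d_{\mu_R}(x)}{R(x)}-1\\&+\sum_xd_\mu(x)\left[\ln R(x)-\frac\gamma{1-\gamma}\mathbb E_{a\sim\mu}\ln\beta(x,a)\right].\end{aligned}\tag{22}$$

The right side depends only on two visitation distributions. It vanishes at $(p_\mu,p_R)$, because $W_t=R(x_t)$ in $\mathcal M_0$. Since $R\in[7/8,9/8]$, we have $1/R\le2$, $|\ln R|\le1$, and $|\ln\beta|\le1$. Thus (22) is at most $3\zeta/(1-\gamma)$.

Let $\tau$ be the first time at which the index differs from the prescribed one, with $\gamma^\infty=0$. At that time, $W_\tau$ equals $R$ at the prescribed index. The ratio $W_\tau/R(x_\tau)$ therefore lies in $(0,2]$ and differs from $1$ by at least $\omega/(4J)$. On this interval, $\psi(u)\ge(u-1)^2/8$. Restricting (22) to the event $Z=\tau$ gives

$$\mathbb E_\mu\gamma^\tau\le\zeta_1:=\frac{384J^2\zeta}{\omega^2(1-\gamma)^2}.\tag{23}$$

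Before $\tau$, there is at most one exit and each register is written at most once. For $\nu=\tilde\pi$ or $\nu=\mu_{i,l}$, the likelihood ratio of these actions against $\mu$ is thus at most $1/q$. Hence $\mathbb E_\nu\gamma^\tau\le\zeta_1/q$.

Repair the MDP by following the rules, with arbitrary moves, from time $\tau$ onward. This changes $d_{\tilde\pi}({\rm bad})$ by at most $\zeta_1/q$. The repaired distributions $d_\mu$ and $d_{\mu_{i,l}}$ are within $\zeta_2:=3\zeta_1/q$ of the summary in $\ell_1$. The next two steps concern the repaired MDP.

*2) Lies:* Let $Y_i=b_ie(c_i)$ if register $i$ was written before time $Z$, and let $Y_i=0$ otherwise. The likelihood ratio for $\mu_{i,l}$ at time $Z$ is $1+\omega Y_{i,l}$. Therefore

$$\begin{aligned}&\mathbb E_\mu\bigl[\|z_i(x_Z)\|^2-\langle z_i(x_Z),Y_i\rangle\bigr]\\&\quad=\sum_x\left[\|z_i(x)\|^2d_\mu(x)-\sum_{l=1}^2z_{i,l}(x)\frac{d_{\mu_{i,l}}(x)-d_\mu(x)}\omega\right].\end{aligned}\tag{24}$$

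By (13), the right side vanishes at the summary. It is thus at most $5\zeta_2/\omega$.

The integrand on the left is nonnegative. By (10), it is at least $1/(2M^2)$ when $x_Z$ lies about register $i$, whichever tag is named. Summing over registers gives

$$P_\mu(x_Z\text{ contains a lie})\le10nM^2\zeta_2/\omega.\tag{25}$$

*3) The Fork:* Let $E$ be the event that the bad move is taken with nonconstant seeds. Condition on any history through the fork that belongs to $E$. The subsequent labels define a randomized strategy in the register game. Hidden states, tags, signs, and the bits $y$ give no information about future chance outcomes.

By (c), a lie occurs within $D$ steps with probability at least $1/(2M)$. Hence

$$P_\mu(x_Z\text{ contains a lie})\ge\frac{(1-\gamma)\gamma^D}{2M}\,\mathbb E_\mu[\gamma^{T+1}\mathbb 1_E].\tag{26}$$

Under $\tilde\pi$, the seeds are constant with probability $q$, independently of $T$. The likelihood ratio against $\mu$ is at most $1/q$. Thus

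$$d_{\tilde\pi}({\rm bad})\le qh+q^{-1}\mathbb E_\mu[\gamma^{T+1}\mathbb 1_E].$$

Combining this with (25) and (26), and undoing the repair, gives for the original MDP

$$d_{\tilde\pi}({\rm bad})\le qh+\frac{\zeta_1}q+\frac{20nM^3\zeta_2}{q\omega(1-\gamma)\gamma^D}.$$

Since $n\le M$ and $J\le M+4$, this is (15). ∎

## Appendix C: Proof of Theorem 2

*1) Sign of the Improvement:* Use (17), but multiply the rewards and advantages at good labels by $c=h/(2-h)\le1$. Lemmas 2 and 3 are unaffected, and (1) becomes

$$\eta(\tilde\pi)-\eta(\pi)=\frac{2\alpha(1+c)}{1-\gamma}\left(\frac h2-d_{\tilde\pi}({\rm bad})\right).$$

Since $q<1/2<\tilde q$, the two cases give opposite signs for $G_0-\eta(\pi)$.

*2) KL Trust Regions:* Take $m=2$ and $\lambda=1-\gamma$, so that $q=1/3$ and $h=\gamma/(1+\gamma)\ge1/3$. Put $\kappa=\min\{1,\sqrt{\delta_\mu/(1-\gamma)}\}$ and choose rationals with

$$\frac\kappa6\le\tilde q-q\le\frac\kappa3,\qquad\frac{\sqrt{\delta_\pi}}8\le\alpha\le\frac{\sqrt{\delta_\pi}}4,\qquad0<\omega\le\frac{\sqrt{\delta_\mu}}{16}.$$

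At each label, $D_{\rm KL}(\nu\|\tilde\pi)\le\|\nu/\tilde\pi-1\|^2$, with the norm taken in $L^2(\tilde\pi)$. For $\nu=\pi$, the right side is $4\alpha^2/(1-4\alpha^2)\le\delta_\pi$. For $\nu=\mu$, it is at most

$$\frac{\lambda(\tilde q-q)^2}{\tilde q(1-\tilde q)}\le\frac{\delta_\mu}2.$$

Since $\mu/\tilde\pi\le2$, (12) gives

$$\|\mu_k/\tilde\pi-1\|\le\sqrt{\delta_\mu/2}+4\omega\le\sqrt{\delta_\mu}.$$

Thus (4) holds. The loss in (16) is at least $\kappa\sqrt{\delta_\pi}/(36(1-\gamma))=B_{\rm KL}/108$.

*3) Trajectory Segments:* Use (17). Before numbering the nodes, precede the fork and each game node by its own chain of $\ell$ idle nodes. Take the summary to be that of $\mathcal M_0$ on this graph.

A segment of $\ell+1$ labels now contains at most one active step, meaning an exit, a fork move, or a game step. That step determines the adjacent idle nodes. Under every behavior policy, the joint law of its time, node, move, outcome, and tags is determined by the parameters and $f$, as in Lemma 2. Under $\mu$ and $\mu_{i,l}$, the index signs start uniform and follow their prescribed kernel. Under $\mu_R$, the law of the segment is its law under $\mu$ multiplied by $R$ at its last label.

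The segment laws are therefore computable in polynomial time for fixed $\ell$, and they agree in $\mathcal M_0$ and $\mathcal M_1$.

The fork occurs $\ell$ steps later, which replaces $h$ by $\gamma^\ell h$ in (14) and Lemma 2. The proof of Lemma 3 with $\zeta=0$ gives $d_{\tilde\pi}({\rm bad})\le q\gamma^\ell h$. Hence (16) holds with its loss multiplied by $\gamma^\ell$. ∎
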